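\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Q}{{\mathcal Q}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\chv}{{\mathbf c}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\Var}{Var}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Sampling Bayesian network structures exactly\\ in expected time $2^n n^{O(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Bayesian approach to learning a Bayesian network, a decomposable score defines a posterior distribution on the acyclic directed graphs over $n$ variables. A graph of highest score can be found in time $2^n n^{O(1)}$. Working with the whole posterior has been exponentially more expensive: the best bounds known to us are $O(2.829^n)$ for drawing an exact sample and $O(2.985^n)$ for computing the normalizing constant.

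We show that an exact sample can be drawn in expected time $2^n n^{O(1)}$, where score evaluations and arithmetic operations have unit cost. The normalizing constant can be estimated with relative error $\varepsilon$ in expected time $2^n n^{O(1)}\varepsilon^{-2}$. For score equivalent criteria, characteristic imsets give the same bounds when each Markov equivalence class is counted only once. If the score is available only through an oracle, the base $2$ is optimal. We also treat networks within a given undirected graph and networks of bounded treewidth.
\end{abstract}

\section{Introduction}

A {\em Bayesian network} uses an acyclic directed graph (DAG) to express conditional independences among $n$ random variables. To learn the graph from data $D$, one usually fixes a {\em quality criterion} $\Q(G,D)$ that is {\em decomposable}, that is, a sum of one term for each node and its parents. Dynamic programming over the subsets of nodes then finds a best graph in time $2^n n^{O(1)}$ \cite{SM06}.

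The data rarely single out one graph. The Bayesian approach therefore gives each graph a posterior probability proportional to $\exp\Q(G,D)$ and averages over all graphs. Here the dynamic program runs into a difficulty: it generates a graph once for each of its topological orders. This is harmless for a maximum, but it distorts the terms of a sum by factors between $1$ and $n!$. The algorithm of Koivisto and Sood \cite{KS04} keeps the base $2$ by making this distortion part of the prior. For the undistorted posterior, Tian and He \cite{TH09} computed the normalizing constant in time $3^n n^{O(1)}$, and Koivisto and R\"oysk\"o \cite{KR20} improved this to $O(2.985^n)$. Talvitie, Vuoksenmaa and Koivisto \cite{TVK19} drew exact samples in time $3^n n^{O(1)}$, and Harviainen and Koivisto \cite{HK24} did so in expected time $O(2.829^n)$.

There is a second kind of multiple counting. A statistical model, or {\em Bayesian network structure}, is described by up to $n!$ {\em Markov equivalent} graphs. If the prior is meant to be a distribution on models \cite{MAPV96,BD15}, each equivalence class should contribute a single term.

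In this paper we remove both kinds of multiple counting at polynomial cost. For every decomposable criterion we draw a graph {\em exactly} from the posterior in expected time $2^n n^{O(1)}$. With a further factor $\varepsilon^{-2}$, we estimate the normalizing constant with relative error $\varepsilon$, and the posterior probability of any polynomial-time decidable property with additive error $\varepsilon$. If the criterion is also score equivalent, the same holds for the posterior on structures. Following Hemmecke, Lindner and Studen\'y \cite{HLS10}, we access the criterion through an evaluation oracle. In this model $\Omega(2^n/n)$ queries are necessary both for sampling and for estimating the normalizing constant.

As in \cite{HLS10}, the edges may be confined to a given undirected graph $K$. The factor $2^n$ is then replaced by the number of connected node sets of $K$. For graphs whose moral graph has treewidth at most a constant $k$, we obtain the bound $3^n n^{k+O(1)}$.

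These algorithms come from one theorem about dynamic programs that build families of sets by unions and Cartesian products. A set may be generated many times, provided that one way of generating it can be selected quickly. The {\em characteristic imset} of \cite{HLS10} brings structures into this framework. It encodes an equivalence class as a set, and adding a sink to a graph adds only new elements to this set.

The method builds on approximate counting for overlapping unions \cite{KLM89}, for automata \cite{ACJR21} and, most closely, for read-once branching programs and decomposable circuits, due to Meel and de Colnet \cite{MC24a,MC24b}. The propagation of dependent samples and the idea of the variance bound in Section~\ref{sec.particles} are theirs. Their aim is a running time polynomial in the size of the circuit. Our circuits have size about $2^n$, so even a quadratic bound would lose to the algorithms above. We obtain a nearly linear bound, and we turn the estimates into a sampler that has no error at all.

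In short, exact sampling and approximate averaging have the same exponential cost as the standard algorithm for finding one best network. We do not compute normalizing constants exactly, and our polynomial factors are large.

\section{Basic concepts}

Throughout, $N$ is a set of $n\geq 3$ nodes with a fixed numbering. Logarithms are binary.

\subsection{Graphical concepts}

The parent set of a node $i$ in a DAG $G$ is $\pa_G(i)$, and $\{i\}\cup\pa_G(i)$ is the {\em family} of $i$. A {\em sink} is a node without children. We write $G_\emptyset$ for the graph without arcs, and $G_{i,P}$ for the graph whose only arcs lead from the nodes of $P$ to $i$. An {\em immorality} is an induced subgraph $a\to c\leftarrow b$. Two DAGs are Markov equivalent, written $G\sim H$, exactly when they agree in their adjacencies and their immoralities \cite{VP91}. This can be tested in polynomial time.

The {\em moral graph} of $G$ joins any two nodes that lie in a common family. A {\em tree decomposition} of an undirected graph is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a non-empty subtree. The {\em treewidth} is at most $k$ if this is possible with bags of size at most $k+1$.

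For an undirected graph $K$ over $N$, let $\nb_K(i)$ be the set of neighbours of $i$. Let $\kappa(K)<2^n$ be the number of non-empty node sets that induce a connected subgraph of $K$.

\subsection{Posterior distributions}

The data are fixed, so we write $\Q(G)$ for $\Q(G,D)$. The criterion is {\em decomposable} if $\Q(G)=\sum_{i\in N}q_{i|\pa_G(i)}$ for some real numbers $q_{i|P}$. It is {\em score equivalent} if $G\sim H$ implies $\Q(G)=\Q(H)$. For a decomposable criterion,
\begin{equation}\label{eq.local}
 e^{\Q(G)-\Q(G_\emptyset)}=\prod_{i\in N}f_i(\pa_G(i)),
 \qquad\text{where } f_i(P):=e^{\Q(G_{i,P})-\Q(G_\emptyset)}.
\end{equation}

Let $\mathcal G$ be a non-empty set of DAGs over $N$. The {\em posterior on graphs} gives each $G\in\mathcal G$ a probability proportional to $e^{\Q(G)}$. Suppose that $\Q$ is score equivalent and that $\mathcal G$ is a union of equivalence classes. Then the {\em posterior on structures} gives each class in $\mathcal G$ a probability proportional to $e^{\Q(G)}$, where $G$ is any one of its members. In both cases the sum of these weights is the {\em normalizing constant}.

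\subsection{Imsets}\label{sec.imsets}

The {\em standard imset} $u_G$ has the entries
\begin{equation}\label{eq.standard}
 u_G(T)=|\{i:\pa_G(i)=T\}|-|\{i:\{i\}\cup\pa_G(i)=T\}|
\end{equation}
for $\emptyset\neq T\subsetneq N$. It depends only on the equivalence class of $G$ \cite[Corollary 7.1]{St05}.

The {\em characteristic imset} $\chv_G$ is a $0$-$1$ vector indexed by the sets $T\subseteq N$ with $|T|\geq2$. We need three facts from \cite{HLS10}.
\begin{itemize}
 \item[(I1)] $\chv_G(T)=1$ if and only if $T\setminus\{i\}\subseteq\pa_G(i)$ for some $i\in T$. There is at most one such $i$.
 \item[(I2)] $\chv_G=\chv_H$ if and only if $G\sim H$.
 \item[(I3)] For a decomposable and score equivalent criterion there are real numbers $\theta(T)$ with $\Q(G)=\Q(G_\emptyset)+\sum_T\theta(T)\,\chv_G(T)$ for all $G$.
\end{itemize}

\subsection{Randomized algorithms}\label{sec.random}

Arithmetic operations, comparisons and tosses of a coin of given bias have unit cost. A {\em $p$-coin} is a random bit that equals $1$ with probability $p$. We use two known tools.

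The first is the {\em median of means}. If $\Var Y\leq V^2$ and $0<\eta,\delta<1$, then $O(\eta^{-2}\log(2/\delta))$ independent copies of $Y$ yield a number that lies within $\eta V$ of $\E Y$ with probability at least $1-\delta$.

The second is Huber's {\em Bernoulli factory} \cite{Hu16}. Given $C>1$, $\eta\in(0,1)$ and independent $p$-coins for an unknown $p$ with $Cp\leq1-\eta$, it produces a $Cp$-coin from at most $9.5\,C/\eta$ of them in expectation. We only need $C=2$ and $\eta=1/2$.

When independent calls of a subroutine are repeated until a stopping time, we bound the expected total cost by Wald's identity without further comment.

\section{Sampling from circuits}\label{sec.circuits}

In this section we prove the general theorem. Let $X$ be a finite set whose elements $e$ have weights $\omega(e)>0$, and put $w(x):=\prod_{e\in x}\omega(e)$ for $x\subseteq X$.

\begin{definition}\rm
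A {\em circuit} is a finite acyclic network of {\em gates} with an output gate $o$. Each gate $g$ describes a non-empty collection $L(g)$ of subsets of $X$. Their union is the {\em scope} $J(g)$. There are three kinds of gates.
\begin{itemize}
 \item An {\em input gate} has no children, and $L(g)=\{x_g\}$ for a set $x_g\neq\emptyset$.
 \item For a {\em union gate}, $L(g)$ is the union of the collections $L(h)$ over its children $h$. These collections may overlap.
 \item A {\em product gate} has two children $h,h'$ with $J(h)\cap J(h')=\emptyset$, and $L(g)=\{x\cup x':x\in L(h),\ x'\in L(h')\}$.
\end{itemize}
The {\em size} of the circuit is the number of its gates and wires. A {\em derivation} at $g$ is a tree obtained by starting at $g$ and following one child of each union gate and both children of each product gate. It derives the union of the sets at its input gates.

A {\em selector} assigns to each union gate $g$ and each $x\in L(g)$ a child $\sigma(g,x)$ with $x\in L(\sigma(g,x))$.
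\end{definition}

The members of $L(g)$ are precisely the sets derived at $g$. Our algorithms store sets by their derivations, so $X$ may be very large. Note that the value of a selector must not depend on the derivation by which $x$ is presented. We put
\[
 Z(g):=\sum_{x\in L(g)}w(x),\qquad Z_o:=Z(o).
\]

\begin{theorem}\label{thm.circuit}
Suppose we are given a circuit of size $m\geq2$, the weights $w(x_g)$ of its input gates, a bound $s$ on the number of gates in any derivation, and a selector that can be evaluated from a derivation in time $\tau\geq s$.
\begin{itemize}
 \item[(a)] Let $0<\varepsilon,\delta<1$, and let $\varphi:L(o)\to[0,1]$ be computable from a derivation in time $\tau$. In expected time $m\tau(s\log m)^{O(1)}\varepsilon^{-2}\log(2/\delta)$ one can estimate $Z_o$ with relative error $\varepsilon$ and $\sum_x\varphi(x)w(x)/Z_o$ with additive error $\varepsilon$, with probability at least $1-\delta$.
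 \item[(b)] In expected time $m\tau(s\log m)^{O(1)}$ one can draw a random member of $L(o)$ that equals $x$ with probability exactly $w(x)/Z_o$.
\end{itemize}
\end{theorem}

By inserting union gates with a single child, we may assume that no child of a product gate is a product gate. This changes $m$, $s$ and $\tau$ by constant factors. For the rest of the section we fix $M:=2s$.

\subsection{Particles}\label{sec.particles}

\begin{definition}\rm
A {\em table} is a positive function $z$ on the gates with $z(g)=w(x_g)$ at input gates, $z(g)=z(h)z(h')$ at product gates, and $z(g)\geq z(h)$ for each child $h$ of a union gate $g$. It is {\em good} if $Z(g)/2\leq z(g)\leq Z(g)$ at all union gates.
\end{definition}

Since $Z(g)=Z(h)Z(h')$ at product gates, a good table satisfies $Z(g)/4\leq z(g)\leq Z(g)$ at every gate.

Fix a table. We define {\em particles} recursively. Each particle $\alpha$ at a gate $g$ carries a set $x_\alpha\in L(g)$ and owns a coin. All coins are independent.
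\begin{itemize}
 \item At an input gate $g$ there are $M$ particles $(g,1),\ldots,(g,M)$. They carry $x_g$, and their coins always succeed.
 \item At a union gate $g$ there is a particle $(g,\beta)$ for each child $h$ and each particle $\beta$ at $h$ with $\sigma(g,x_\beta)=h$. It carries $x_\beta$, and its coin succeeds with probability $z(h)/z(g)$.
 \item At a product gate $g$ there is a particle $(g,\beta,\beta')$ for each pair of particles at the two children. It carries $x_\beta\cup x_{\beta'}$, and its coin succeeds with probability $1/M$.
\end{itemize}
The {\em parts} of a particle are the particle itself and, recursively, the parts of the particles from which it is formed. There are at most $s$ of them. A particle is {\em alive} if the coins of all its parts succeed. We write $\Prob(\alpha)$ for the probability of this event and $S(g)$ for the set of living particles at $g$.

All particles at $g$ that carry a given $x\in L(g)$ have the same underlying derivation. Indeed, the selector prescribes the child at a union gate, and the scopes prescribe the splitting at a product gate. If this derivation has $\ell$ input gates, there are $M^\ell$ such particles. By induction, each of them satisfies
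\begin{equation}\label{eq.alive}
 \Prob(\alpha)=M^{1-\ell}\,\frac{w(x)}{z(g)}.
\end{equation}
Thus the expected number of living particles at $g$ carrying $x$ is $Mw(x)/z(g)$, and
\[
 \E|S(g)|=\mu_g:=MZ(g)/z(g).
\]

Particles with common parts are dependent. The next lemma bounds this dependence in a way that does not involve the size of the circuit. It is a weighted form of the exchange argument in \cite{MC24a,MC24b}.

\begin{lemma}\label{lem.key}
Suppose that $z(h)\leq Z(h)$ for all gates $h$. Let $g$ be a gate and let $\alpha$ be a particle at any gate. Then
\[
 \sum_{\beta\text{ at }g}\bigl(\Prob(\beta\mid\alpha)-\Prob(\beta)\bigr)\leq\mu_g,
\]
and all terms of the sum are non-negative.
\end{lemma}

\boproof
Let $A(\beta)$ be the set of maximal common parts of $\alpha$ and $\beta$. Its members occupy disjoint subtrees of $\beta$, and their parts are exactly the parts shared by $\alpha$ and $\beta$. Hence
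\[
 \Prob(\beta\mid\alpha)=\Prob(\beta)\Big/\prod_{\gamma\in A(\beta)}\Prob(\gamma).
\]
So all terms are non-negative, and those with $A(\beta)=\emptyset$ vanish.

Fix a non-empty set $A=\{\gamma_1,\ldots,\gamma_p\}$ that occurs as some $A(\beta)$. Let $\gamma_i$ sit at the gate $h_i$, carry $y_i$ and have $\ell_i$ input gates. Each $\beta$ with $A(\beta)=A$ carries a disjoint union $x=y_0\cup y_1\cup\dots\cup y_p$, where $y_0$ comes from the input gates of $\beta$ outside the $\gamma_i$. Let $\mathcal Y$ be the collection of the sets $y_0$ that arise.

For a given $y_0$ there are at most $M^{\ell-\ell_1-\dots-\ell_p}$ such particles $\beta$, where $\ell$ is the number of input gates in their common derivation. Therefore (\ref{eq.alive}) gives
\begin{equation}\label{eq.A}
 \sum_{\beta:\,A(\beta)=A}\Prob(\beta\mid\alpha)
 \leq\frac{M}{z(g)}\sum_{y_0\in\mathcal Y}w(y_0)\prod_{i=1}^p\frac{z(h_i)}{M}.
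\end{equation}

Any two disjoint subtrees of a derivation lie below different children of some product gate. Consequently, the scopes $J(h_1),\ldots,J(h_p)$ are pairwise disjoint, and every $y_0\in\mathcal Y$ is disjoint from all of them. Replacing the subtree at $h_i$ by another derivation at $h_i$ again yields a derivation at $g$. Thus all the sets
\[
 y_0\cup y_1'\cup\dots\cup y_p',\qquad y_0\in\mathcal Y,\quad y_i'\in L(h_i),
\]
belong to $L(g)$. They are distinct, because $y_i'$ is recovered by intersecting with $J(h_i)$. It follows that
\[
 \sum_{y_0\in\mathcal Y}w(y_0)\prod_{i=1}^pZ(h_i)\leq Z(g).
\]
As $z(h_i)\leq Z(h_i)$, the right-hand side of (\ref{eq.A}) is at most $\mu_gM^{-p}$. Finally, $A$ is a subset of the at most $s$ parts of $\alpha$. Summing over $A$ gives at most $\mu_g((1+1/M)^s-1)\leq\mu_g(e^{1/2}-1)\leq\mu_g$.
\eoproof

An {\em experiment} computes all the sets $S(g)$ from the inputs upwards. It examines a particle only if the particles from which it is formed are alive. To condition an experiment on $\alpha$ being alive, we force the coins of the parts of $\alpha$ to succeed. For $\varphi:L(g)\to[0,1]$ put
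\[
 Y_\varphi(g):=\frac{z(g)}{M}\sum_{\alpha\in S(g)}\varphi(x_\alpha),
\]
and write $Y(g)$ in the case $\varphi\equiv1$.

\begin{corollary}\label{cor.experiment}
Let $z$ be a table.
\begin{itemize}
 \item[(a)] $\E Y_\varphi(g)=\sum_{x\in L(g)}\varphi(x)w(x)$.
 \item[(b)] If $z\leq Z$ at all gates, then $\Var Y_\varphi(g)\leq Z(g)^2$, and $\E[Y(g)\mid\alpha]\leq2Z(g)$ for every particle $\alpha$.
 \item[(c)] An experiment, conditioned on one particle or not, always takes time $O(m\tau(mM)^s)$. If $z$ is good, its expected time is $O(m\tau s^2)$.
\end{itemize}
\end{corollary}

\boproof
Part (a) follows from (\ref{eq.alive}). By Lemma~\ref{lem.key}, the variance is at most $(z(g)/M)^2\sum_{\alpha\text{ at }g}\Prob(\alpha)\mu_g=Z(g)^2$, and the conditional mean of $|S(g)|$ is at most $2\mu_g$. This proves (b).

A gate has at most $m^s$ derivations and hence at most $(mM)^s$ particles. This gives the first bound in (c). For a good table, the mean of each $|S(h)|$ is at most $2\mu_h\leq8M$, also under conditioning. A wire from $h$ to a union gate costs $O(\tau)$ for each member of $S(h)$. A product gate costs $O(\tau)$ for each member of $S(h)\times S(h')$. Since scopes are non-empty and $J(h)\cap J(h')=\emptyset$, the subcircuits at $h$ and $h'$ share no gate. So $S(h)$ and $S(h')$ are independent, also under conditioning, and the expected number of pairs is at most $64M^2$.
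\eoproof

\subsection{Computing a good table}

\begin{lemma}\label{lem.table}
Let $0<\delta\leq(mM)^{-s}$. In expected time $O(m\tau s^3\log(m/\delta))$ one can compute a random table that is good with probability at least $1-\delta$.
\end{lemma}

\boproof
The {\em height} of a gate is the length of a longest path from it to an input gate. It is less than $s$. We define $z$ by increasing height, starting with the prescribed values at the inputs.

Suppose that $z$ is fixed below height $t$. The values at the product gates of height $t$ are then prescribed. Give each union gate $g$ of height $t$ the provisional value $z'(g):=\max_hz(h)$, where $h$ ranges over its children. Perform $O(\log(m/\delta))$ new independent experiments on the gates of height at most $t$. These experiments serve all union gates of height $t$ at once. Let $\hat Y(g)$ be the median of means of the observed values $Y(g)$, and put
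\[
 z(g):=\max\{z'(g),\ \tfrac34\hat Y(g)\}.
\]
This procedure always produces a table.

Assume that the values below height $t$ are good. Then $z'(g)\leq\max_hZ(h)\leq Z(g)$, so Corollary~\ref{cor.experiment}(b) applies to the experiments. Hence $|\hat Y(g)-Z(g)|\leq Z(g)/3$ with probability at least $1-\delta/m$, and in this case $Z(g)/2\leq z(g)\leq Z(g)$. A union bound over the gates proves the claim on the probability.

The work at a union gate depends only on the living particles at its children. So, as long as no error has occurred, each experiment has expected cost $O(m\tau s^2)$. Errors add at most $\delta\cdot O(m\tau(mM)^s)=O(m\tau)$ to the expected cost of an experiment.
\eoproof

\textbf{Proof of Theorem~\ref{thm.circuit}(a).}
Compute a table with failure probability $\min\{\delta/3,(mM)^{-s}\}$. Then apply the median of means to $Y(o)$ and to $Y_\varphi(o)$, each with error $\varepsilon Z_o/4$ and failure probability $\delta/3$. By Corollary~\ref{cor.experiment}, $O(\varepsilon^{-2}\log(2/\delta))$ experiments suffice, and each has expected cost $O(m\tau s^2)$. The quotient of the two estimates has error at most $(\varepsilon/2)/(1-\varepsilon/4)\leq\varepsilon$.
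\eoproof

\subsection{Exact sampling}

Write $Y:=Y(o)$. If we knew a number $t$ with $Y\leq t$ in every experiment, we could return a uniformly chosen member of $S(o)$ with probability $Y/t$, and this would be exact. A threshold $t$ of the order of $Z_o$, however, is sometimes exceeded. We will cancel the resulting bias by conditioned experiments and a Bernoulli factory. These two tools were combined for sequential Monte Carlo by Lee, Doucet and {\L}atuszy\'nski \cite{LDL14}.

The factory needs a bound on the bias that holds with certainty, whereas any table, and any estimate of $Z_o$, may be wrong. We therefore keep neither the table nor the threshold fixed. Both are drawn anew at each use, so that only the averaged bias matters.

Let $a:=\max_{x\in L(o)}w(x)$. It is found in time $O(m)$ by taking maxima at union gates and products at product gates, and it satisfies $a\leq Z_o\leq m^sa$. Put
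\[
 t_j:=2^ja\quad(j\geq0),\qquad r:=\lceil s\log m\rceil+8,\qquad
 \delta_0:=\frac{1}{1000\,r\,(mM)^s}.
\]
A {\em fresh table} is the result of a new independent call of Lemma~\ref{lem.table} with $\delta=\delta_0$. By the choice of $\delta_0$, a fresh table followed by one experiment, conditioned or not, has expected cost $m\tau(s\log m)^{O(1)}$.

The {\em level} $\lambda$ of a table is the least $j\geq0$ with $t_j\geq128\,z(o)$. Let $j_0$ be the least $j$ with $t_j\geq32Z_o$. This index is used only in the analysis. We have $128Z_o\leq t_{j_0+2}<256Z_o$, so $j_0+2\leq r$. Every good table has its level in $\{j_0,j_0+1,j_0+2\}$. Thus the probability $F_j$ that a fresh table has level at most $j$ satisfies
\begin{equation}\label{eq.F}
 F_j\leq\delta_0\quad(j<j_0),\qquad F_j\geq1-\delta_0\quad(j\geq j_0+2).
\end{equation}
For $0\leq j\leq r$ define
\[
 R_j:=\prod_{i=j}^{r-1}F_i,\qquad c:=\sum_{j=0}^r\frac{R_j}{t_j},\qquad
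 \rho(j):=\frac{R_j}{c\,t_j}.
\]
Then $\rho$ is a probability distribution, and $\rho(j)=2F_j\,\rho(j+1)$ for $j<r$. Although we do not know $\rho$, we can sample from it.

\begin{lemma}\label{lem.level}
One can draw an index exactly from $\rho$ using, in expectation, $O(r)$ fresh tables and $O(r^2)$ further operations.
\end{lemma}

\boproof
We use coupling from the past \cite{PW96}. Define a random map of $\{0,\ldots,r\}$ to itself as follows. With probability $1/3$ it is the {\em up move} $j\mapsto\min\{j+1,r\}$. Otherwise it is a {\em down move}: compute the level $\lambda$ of a fresh table, send each $j>\lambda$ to $j-1$, and fix all other $j$. The transition from $j$ to $j+1$ has probability $1/3$, and the reverse transition has probability $2F_j/3$. Hence $\rho$ satisfies detailed balance and is invariant.

A {\em block} is the composition of $100r+6$ independent moves. We claim that a block is a constant map with probability at least a positive absolute constant. Consider the following events for its first $100r$ moves.
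\begin{itemize}
 \item All tables used are good. This fails with probability at most $0.1$.
 \item The number of up moves lies between $r$ and $49.5\,r$. By Chebyshev's inequality, this fails with probability at most $0.1$.
 \item No final segment of these moves has more up moves than down moves. By the gambler's ruin formula, this fails with probability at most $1/2$.
\end{itemize}
Suppose that all three hold. No index $j\leq j_0$ is ever moved down, and there are at least $r$ up moves. So every trajectory ends at an index at least $j_0$. The excess $\max\{j-j_0-2,0\}$ starts at a value at most $r$. It grows by at most one in an up move and, if positive, falls by one in a down move. By the second event it reaches zero at some time, and by the third it is zero at the end. Thus all trajectories end in $\{j_0,j_0+1,j_0+2\}$.

One of these three values, say $\lambda^*$, is the level of a fresh table with probability at least $1/4$. Two up moves followed by four down moves of level $\lambda^*$ send all three values to $\lambda^*$. This proves the claim.

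Generate independent blocks $\Phi_1,\Phi_2,\ldots$ until some $\Phi_b$ is constant, and return the value of the constant map $\Phi_1\circ\dots\circ\Phi_b$. By the claim, $\E b=O(1)$. If $I$ has distribution $\rho$ and is independent of the blocks, then $\Phi_1\circ\dots\circ\Phi_l(I)$ has distribution $\rho$ for every $l$, and it equals the returned value whenever $l\geq b$. Letting $l\to\infty$ shows that the returned value has distribution $\rho$.
\eoproof

For $x\in L(o)$, let $\Prob_x$ refer to the following procedure: take a fresh table, choose uniformly one of the particles at $o$ that carry $x$, and perform an experiment conditioned on this particle being alive. Put
\[
 q(x):=\sum_{j=0}^r\rho(j)\,\Prob_x(Y>t_j).
\]

\begin{lemma}\label{lem.coin}
For every $x\in L(o)$ we have $q(x)\leq1/4$. Given a particle at $o$ that carries $x$, one can produce a $\frac{1}{2(1-q(x))}$-coin in expected time $m\tau(s\log m)^{O(1)}$.
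\end{lemma}

\boproof
By (\ref{eq.F}), $\sum_{j<j_0}\rho(j)\leq\sum_{l\geq1}(2\delta_0)^l\leq4\delta_0$. For $j\geq j_0$, Corollary~\ref{cor.experiment}(b) and Markov's inequality give $\Prob_x(Y>t_j)\leq\delta_0+1/16$. Hence $q(x)\leq1/16+5\delta_0\leq1/4$.

A uniform particle carrying $x$ is obtained from the given one by choosing new random numbers in $\{1,\ldots,M\}$ at its input gates. So Lemma~\ref{lem.level}, one more fresh table and one conditioned experiment produce a $q(x)$-coin. The Bernoulli factory turns an expected constant number of these into a $2q(x)$-coin. Now choose $l\geq0$ with probability $2^{-l-1}$, and report success if $l$ independent $2q(x)$-coins all succeed. This happens with probability $\frac12\sum_{l\geq0}q(x)^l$, as required.
\eoproof

\textbf{Proof of Theorem~\ref{thm.circuit}(b).}
Repeat the following trial independently until it returns a set.
\begin{enumerate}
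 \item Choose $j\in\{0,\ldots,r\}$ uniformly. For each $i=j,\ldots,r-1$ take a fresh table, and abandon the trial if its level exceeds $i$.
 \item Take a fresh table $z$ and perform an experiment. Abandon the trial if $Y>t_j$. Otherwise, continue with probability $Y/t_j$.
 \item Choose $\alpha\in S(o)$ uniformly and put $x:=x_\alpha$.
 \item Return $x$ if the coin of Lemma~\ref{lem.coin} succeeds.
\end{enumerate}
Given $j$, Step 1 is passed with probability $R_j$. If $Y\leq t_j$, then Steps 2 and 3 choose each living particle with probability
\[
 \frac{Y}{t_j\,|S(o)|}=\frac{z(o)}{Mt_j}.
\]
The particles carrying a given $x$ are alive with equal probabilities, whose sum is $Mw(x)/z(o)$. So, given $j$ and $z$, these two steps choose $x$ with probability $w(x)\,\Prob_x(Y\leq t_j\mid z)/t_j$. This holds for every table, good or not. Averaging over $z$ and $j$, we see that the trial reaches Step 4 with the set $x$ with probability
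\[
 \frac{w(x)}{r+1}\sum_{j=0}^r\frac{R_j}{t_j}\,\Prob_x(Y\leq t_j)
 =\frac{c\,w(x)}{r+1}\,(1-q(x)).
\]
It therefore returns $x$ with probability $c\,w(x)/(2r+2)$, which is proportional to $w(x)$. This proves that the sample is exact.

By (\ref{eq.F}), $R_{j_0+2}\geq1-r\delta_0\geq1/2$. Hence $c\geq1/(512Z_o)$, and a trial succeeds with probability at least $1/(1024(r+1))$. Each trial has expected cost $m\tau(s\log m)^{O(1)}$, and $r=O(s\log m)$.
\eoproof

\section{Sampling restricted Bayesian network structures}

Dynamic programs that find a best graph are known for all DAGs \cite{SM06}, for DAGs within a given undirected graph \cite{PIM08}, and for DAGs of bounded treewidth \cite{KP13}. We now write recursions of these kinds as circuits and supply them with selectors.

\subsubsection*{Our assumptions}

The criterion $\Q$ is decomposable, and an oracle returns $e^{\Q(G)}$ at unit cost. In particular, each weight $f_i(P)$ in (\ref{eq.local}) is available at unit cost.

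We are given an undirected graph $K$ over $N$. For each node $i$, some subsets of $\nb_K(i)$ are {\em permitted} as parent sets, and this can be tested in polynomial time. A DAG over a subset of $N$ is permitted if all its parent sets are. We always assume that the set of graphs to be sampled is non-empty.

When we sample structures, we assume in addition that $\Q$ is score equivalent, that empty parent sets are permitted, and that the permitted DAGs over $N$ form a union of equivalence classes. By adding isolated nodes, one sees that the last property then holds over every subset of $N$. For example, one may permit all subsets of $\nb_K(i)$ up to a common size bound, since by (I1) and (I2) the largest size of a family is the same in equivalent graphs. The unrestricted problem is the case where $K$ is complete and all parent sets are permitted.

We say that a posterior {\em can be sampled and averaged in time $t$} if the following two tasks can be solved.
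\begin{itemize}
 \item[(S)] Draw an exact sample in expected time $t$. A structure is returned as one of its DAGs.
 \item[(A)] In expected time $t\,\varepsilon^{-2}\log(2/\delta)$ and with probability at least $1-\delta$, estimate the normalizing constant with relative error $\varepsilon$, and the posterior mean of a given polynomial-time computable function with values in $[0,1]$ with additive error $\varepsilon$.
\end{itemize}
In (A), the polynomial factor in $t$ may depend on the function.

The constructions below may contain gates that describe no set. We delete them in one pass from the inputs upwards.

\subsection{Sampling graphs and structures}

To select a derivation of a structure, we have to recognize its possible sinks. For a node $i$ of a DAG $G$, let $G^i$ be the DAG obtained by directing all edges at $i$ towards $i$.

\begin{lemma}\label{lem.sink}
The node $i$ is a sink of some DAG equivalent to $G$ if and only if $G^i\sim G$.
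\end{lemma}

\boproof
One direction holds because $i$ is a sink of $G^i$. For the other, let $i$ be a sink of $H\sim G$. Both $\pa_H(i)$ and $\pa_{G^i}(i)$ equal the set $P$ of nodes adjacent to $i$ in $G$. By (I1), for $T\ni i$ both $\chv_H(T)$ and $\chv_{G^i}(T)$ equal $1$ exactly when $T\setminus\{i\}\subseteq P$. For $T\not\ni i$ we have $\chv_{G^i}(T)=\chv_G(T)=\chv_H(T)$. So $G^i\sim H$ by (I2).
\eoproof

\begin{theorem}\label{thm.main}
Under the respective assumptions above, both
\begin{itemize}
 \item[(a)] the posterior on the permitted graphs, and
 \item[(b)] the posterior on the permitted structures
\end{itemize}
can be sampled and averaged in time $\kappa(K)\,n^{O(1)}$, and hence in time $2^nn^{O(1)}$.
\end{theorem}

\boproof
We first encode graphs and structures as sets. In case (a), let $X$ consist of the pairs $(i,P)$ with $P\subseteq N\setminus\{i\}$, with weights $f_i(P)$, and put $x(i,P):=\{(i,P)\}$. In case (b), let $X$ consist of the non-empty subsets of $N$. Give singletons the weight $1$ and the other sets $T$ the weight $e^{\theta(T)}$ from (I3), and put
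\[
 x(i,P):=\{T:\ i\in T\subseteq P\cup\{i\}\}.
\]
For a DAG $G$ over $U\subseteq N$, let $x_G:=\bigcup_{i\in U}x(i,\pa_G(i))$. In case (a), $x_G$ determines $G$. In case (b), $x_G$ consists of the support of $\chv_G$ and the singletons of $U$, so $x_G=x_H$ if and only if $G\sim H$.

By (\ref{eq.local}) and (I3), in both cases $w(x(i,P))=f_i(P)$, and $w(x_G)=e^{\Q(G)-\Q(G_\emptyset)}$ for DAGs over $N$. So it suffices to apply Theorem~\ref{thm.circuit} to a circuit that describes the sets $x_G$ of the permitted DAGs over $N$.

For each $i$ and each permitted $P$, take an input gate with the set $x(i,P)$. For each $A\subseteq\nb_K(i)$, take a union gate $C(i,A)$. Its children are the gates $C(i,A\setminus\{j\})$ for $j\in A$ and, if $A$ is permitted, the input gate of $x(i,A)$. It describes the sets $x(i,P)$ with permitted $P\subseteq A$.

For each connected set $U$ of $K$, take a union gate $V(U)$ with the children
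\[
 V(U,i):=C(i,\nb_K(i)\cap U)\times V(U_1)\times\dots\times V(U_p),\qquad i\in U.
\]
Here $U_1,\ldots,U_p$ are the components of the subgraph of $K$ induced by $U\setminus\{i\}$, and the product is formed by $p$ product gates. The output is the product of the gates $V(U)$ over the components $U$ of $K$.

The factors of these products have disjoint scopes. In case (a), different factors use pairs with different first entries. In case (b), the scope of $C(i,\cdot)$ consists of sets containing $i$, while the scope of $V(U_l)$ consists of non-empty subsets of $U_l$.

A permitted DAG over $U$ with sink $i$ amounts to a permitted parent set for $i$ inside $\nb_K(i)\cap U$, together with a permitted DAG over each $U_l$. Every DAG has a sink. By induction on $|U|$, the gate $V(U)$ describes the sets $x_G$ of all permitted DAGs over $U$, and $V(U,i)$ describes those of the permitted DAGs over $U$ with sink $i$. Hence the output is as required.

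Next we define the selector. At $C(i,A)$, the set $x(i,P)$ determines $P$. We select the input gate if $P=A$, and otherwise $C(i,A\setminus\{j\})$ for the least $j\in A\setminus P$. At $V(U)$ we select $V(U,i)$ for the least $i$ with $x\in L(V(U,i))$, which depends on $x$ only. A derivation of $x$ provides a DAG $G$ with $x=x_G$. In case (a), the required $i$ is the least sink of $G$. In case (b), it is the least $i$ with $G^i\sim G$, by Lemma~\ref{lem.sink} and because graphs equivalent to $G$ are permitted. Thus $\tau=n^{O(1)}$.

Each set $\{i\}\cup A$ with $A\subseteq\nb_K(i)$ is connected, so there are at most $n\kappa(K)$ gates $C(i,A)$. It follows that $m=O(n^2\kappa(K))$, and clearly $s=O(n^2)$. The connected sets can be listed in time $\kappa(K)n^{O(1)}$ by repeatedly adding neighbours and discarding duplicates. The circuit can therefore be built within the claimed time.
\eoproof

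{\bf Remark.} Properties of the essential graph, such as the presence of an arc or of a directed path, can be decided from a DAG in polynomial time \cite{Me95}. They are thus covered by (A) in both cases. In case (a), the posterior probability of an arc $j\to i$ can even be estimated with {\em relative} error $\varepsilon$, however small it is. To this end, permit only those parent sets of $i$ that contain $j$, and divide the two normalizing constants. If no DAG remains, this is detected when empty gates are deleted.

A graph of maximum degree $d$ has at most $(2^{d+1}-1)^{n/(d+1)}+n$ connected node sets \cite{BHKK12}. This gives a base smaller than $2$.

\begin{corollary}
If $K$ has maximum degree $d$, the posteriors in Theorem~\ref{thm.main} can be sampled and averaged in time $(2^{d+1}-1)^{n/(d+1)}\,n^{O(1)}$.
\end{corollary}

For complete $K$, Theorem~\ref{thm.main}(a) improves the bounds of \cite{TVK19,HK24} for drawing an exact sample. Our cost is paid for each sample, whereas those papers also reduce the cost of later samples by precomputation.

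\subsection{Sampling graphs of bounded treewidth}

A bound on the treewidth of the moral graph makes inference in the network tractable. It also creates a further kind of multiple counting, as a graph may have many tree decompositions.

\begin{theorem}
Let $k$ be a constant. The posterior on the permitted graphs whose moral graph has treewidth at most $k$ can be sampled and averaged in time $3^nn^{k+O(1)}$.
\end{theorem}

\boproof
We use the encoding by pairs $(i,P)$. Consider triples $(B,A,R)$, where $B$ is a linearly ordered set of at most $k+1$ nodes, $A\subseteq B$, $R\subseteq N\setminus B$ and $A\cup R\neq\emptyset$.

An {\em assignment} gives each $i\in A\cup R$ a permitted parent set $P_i\subseteq B\cup R$. It defines two graphs over $B\cup R$. The directed graph $H$ has the arcs from $P_i$ to $i$ and all arcs from earlier to later members of $B$. The undirected graph $\Gamma$ is obtained by making $B$ and all families $\{i\}\cup P_i$ complete. The assignment is {\em valid} if $H$ is acyclic and $\Gamma$ has treewidth at most $k$.

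We introduce a union gate $W(B,A,R)$ with the following children.
\begin{itemize}
 \item[(1)] If $A=\{i\}$ and $R=\emptyset$: the input gates $\{(i,P)\}$, where $P$ is a permitted set of predecessors of $i$ in $B$.
 \item[(2)] The products $W(B,A_1,R_1)\times W(B,A\setminus A_1,R\setminus R_1)$, for all splittings of $A\cup R$ into two non-empty parts.
 \item[(3)] The gates $W(B\setminus\{j\},A,R)$ for $j\in B\setminus A$.
 \item[(4)] If $|B|\leq k$: the gates $W(B',A\cup\{j\},R\setminus\{j\})$, where $j\in R$ and $B'$ arises by inserting $j$ anywhere in $B$.
\end{itemize}
The triple $(|A\cup R|,|R|,|B|)$ decreases lexicographically in (2)--(4), so the network is acyclic. The factors in (2) have disjoint scopes. We claim that $W(B,A,R)$ describes exactly the valid assignments. Then $W(\emptyset,\emptyset,N)$ is the required output.

We argue by induction along the network. Gluing two graphs along a complete set preserves the bound on the treewidth. Gluing two acyclic graphs along a common complete, linearly ordered set preserves acyclicity, since in either graph a directed path between members of this set leads forward in the order. So (2) yields valid assignments. So does (3), where we glue on a copy of $B$. In (4) we only pass to subgraphs, and (1) is clear.

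Conversely, take a valid assignment. We find a child that describes it by using the first applicable rule below.
\begin{itemize}
 \item If $|A|=1$ and $R=\emptyset$, use (1).
 \item If $P_i\subseteq B$ for some $i\in A$, split off $i$ by (2). If neither of the first two rules applies, then $R\neq\emptyset$ and every family meets $R$.
 \item If $R$ is disconnected in $\Gamma$, use (2). Take a component as $R_1$, and let $A_1$ consist of the nodes of $A$ whose families meet $R_1$. This is possible because each family is complete and so meets only one component.
 \item If some $j\in B$ has no neighbour in $R$, then $j$ lies in no family. In particular $j\notin A$, and we use (3).
 \item Otherwise, take a tree decomposition of $\Gamma$ with bags of size at most $k+1$. The bags meeting the connected set $R$ form a subtree. This subtree and the subtrees of the nodes of $B$ intersect pairwise. By the Helly property of subtrees, some bag contains $B$ and a node $j\in R$. Hence $|B|\leq k$, and making $B\cup\{j\}$ complete keeps the treewidth at most $k$. Insert $j$ into $B$ according to a topological order of $H$, and use (4).
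\end{itemize}
This proves the claim. If all choices are made by the numbering of the nodes, the rules also define a selector. In the last rule we try each $j$ and test the treewidth, which takes linear time for constant $k$ \cite{Bo96}. So $\tau=n^{O(1)}$.

The size of the circuit is $3^nn^{k+O(1)}$, the factor $3^n$ coming from the pairs $R_1\subseteq R$ in (2). A derivation has at most $n$ steps of each of the types (1), (2) and (4), and at most $k+1$ consecutive steps of type (3). Hence $s=O(n)$, and Theorem~\ref{thm.circuit} applies.
\eoproof

Korhonen and Parviainen \cite{KP13} obtained the same bound, by a closely related recursion, for finding one best graph of this class.

\subsection{A lower bound}

We finish by showing that, for criteria given by an oracle, the bound $2^nn^{O(1)}$ can be improved only in its polynomial factor.

\begin{theorem}
Consider the unrestricted posterior, either on graphs or on structures. Suppose that, for every decomposable and score equivalent criterion, an algorithm
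\begin{itemize}
 \item[(a)] draws a sample with error at most $1/3$ in total variation, or
 \item[(b)] estimates the normalizing constant within a factor of $2$ with probability at least $2/3$.
\end{itemize}
Then it makes $\Omega(2^n/n)$ oracle queries in expectation for some such criterion.
\end{theorem}

\boproof
Let $\Q_0\equiv0$, and choose $\Lambda$ with $e^\Lambda=10\cdot2^{n^2}$. For each $T\subseteq N$ with $2\leq|T|<n$, put $\Q_T(G):=-\Lambda\,u_G(T)$. By Section~\ref{sec.imsets}, this criterion is decomposable and score equivalent. Say that $G$ {\em reveals} $T$ if $u_G(T)\neq0$. By (\ref{eq.standard}), a DAG reveals at most $2n$ sets.

For $i\in T$ we have $\Q_T(G_{i,T\setminus\{i\}})=\Lambda$, and there are at most $2^{n^2}$ DAGs. So the normalizing constant of $\Q_T$ is at least ten times that of $\Q_0$. Moreover, a posterior sample for $\Q_T$ reveals $T$ with probability at least $9/10$.

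Run the algorithm on $\Q_0$ and on $\Q_T$ with the same random choices. The two runs agree until a query reveals $T$. Thus, in both (a) and (b), the run on $\Q_0$ must query or return a graph revealing $T$ with probability at least $1/3$. Let $\nu$ be the expected number of queries in this run. Summing over $T$ gives $2n(\nu+1)\geq(2^n-n-2)/3$.
\eoproof

This argument concerns arbitrary criteria. It gives no exponential lower bound for a particular statistical score or for parent sets of bounded size.

\section{Conclusions}

We have shown that the posterior of a decomposable criterion can be sampled exactly, and averaged approximately, with the exponential factor $2^n$, and that this factor is optimal in the oracle model. No distortion of the prior by the number of topological orders is needed. For score equivalent criteria, the characteristic imset lets the same circuit count each statistical model once. More generally, any dynamic program in the form of a circuit with short derivations and a fast selector yields an exact sampler of nearly the same cost.

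Three questions remain open. Can the normalizing constant be computed exactly in time $2^nn^{O(1)}$? Can each further independent sample be drawn in polynomial time after a precomputation of this length? And can the polynomial factors, which we have not tried to optimize, be made small enough for the method to compete in practice?

\end{document}
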